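# On the nonviscous Cahn–Hilliard system with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controlled three-dimensional Cahn–Hilliard system whose first equation contains the second time derivative of the chemical potential, with a fixed relaxation coefficient. The existing theory requires a viscosity term. We remove this term for a class of even analytic double-well potentials that includes the quartic and the logarithmic ones. Without viscosity, solutions that are continuous in time can cease to exist. We prove that, if the initial order parameter is a stable solution of the stationary phase equation, then every bounded control admits a global, strictly separated solution that passes through stable states and has monotone jumps. If the initial state is strictly stable, then for a dense $G_\delta$ set of admissible controls this solution is unique in its class and is the limit of the whole family of viscous solutions. Under the same assumption, we identify the limit of the optimal values of the viscous tracking problems, once these are made robust against small errors in the control. Examples show that neither genericity nor robustness can be dropped.

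## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a smooth, bounded and connected open set, let $T>0$, and put $Q:=\Omega\times(0,T)$. We consider the system

$$\partial_t(\alpha\partial_t\mu+\varphi)-\Delta\mu=0\quad\text{in }Q,\tag{1.1}$$

$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q,\tag{1.2}$$

$$\gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\quad\text{on }\partial\Omega\times(0,T),\tag{1.4}$$

$$\mu(0)=\mu_0,\quad(\alpha\partial_t\mu+\varphi)(0)=\psi_0,\quad\varphi(0)=\varphi_0,\quad w(0)=w_0.\tag{1.5}$$

Here $\varphi$ is the order parameter, $\mu$ is the chemical potential, and the forcing $w$ is generated by a control

$$u\in\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):\ \underline u\le u\le\overline u\ \text{ a.e. in }Q\}.$$

The associated cost functional is

$$\mathcal J(\varphi,u):=\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{b_3}2\iint_Q|u|^2+\kappa G(u).$$

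The main examples for $f$ are

$$f_{\rm reg}(r)=\tfrac14(r^2-1)^2,\qquad f_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2,\quad c_1>1 .$$

Colli and Sprekels proved well-posedness for this relaxation of the Cahn–Hilliard system in [7] and studied the control problem in [8]. Extensions to tumor growth models are given in [4, 5, 6]. All these works keep the viscosity $\tau>0$, and the singular limit considered there is $\alpha\searrow0$. As explained in the introduction of [7], the viscosity is what controls the concave part of $f$ in the basic estimate. The Cahn–Hilliard equation itself has no viscosity, so it is natural to ask whether its relaxation, with $\tau=0<\alpha$, can be solved at all. We are not aware of any earlier result on this question.

The difficulty is the lack of compactness in time. Equation (1.1) controls the time derivative of $\alpha\partial_t\mu+\varphi$, but not that of $\varphi$. For $\tau=0$, equation (1.2) does not determine $\varphi$ from $\mu+w$, and it may have continua of solutions. The difficulty is real: we show that $\varphi$ can be forced to jump.

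Our results are the following.

* If $\varphi_0$ is a stable solution of (1.2) with $\tau=0$ at $t=0$, then the nonviscous system has a global solution for *every* bounded control. It belongs to a class of *metastable* solutions, which is compact with respect to weak convergence of the controls (Theorem 2.3). In this class the system is a wave equation with hysteresis.
* If $\varphi_0$ is strictly stable, then for generic controls the metastable solution is unique and is the limit of the viscous solutions (Theorem 2.4).
* For strictly stable $\varphi_0$, the robust optimal values of the viscous problems converge to the infimum of the nonviscous cost over these generic controls (Theorem 2.5). The ordinary optimal values need not do so (Proposition 2.6).

Throughout, $\alpha$ is fixed. The double obstacle potential is not covered.

The closest earlier results concern singularly perturbed gradient flows, such as (1.2) with a *prescribed* right-hand side. The finite-dimensional case was treated by Zanini [15] and by Agostiniani and Rossi [1]. Agostiniani, Rossi and Savaré [2] developed a theory in Hilbert spaces. For the Allen–Cahn equation with a generically perturbed smooth load, they obtain convergence along subsequences [2, Thm. 1.6]. In our problem the load $\mu+w$ is an unknown, and every jump of $\varphi$ changes its velocity. It could therefore stay on a degenerate set while approximations of $\varphi$ oscillate ever faster, and it cannot be assumed to be generic.

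We overcome this by using the order structure of (1.2), although the coupled system does not inherit it. For every bounded load there are only finitely many stable states. Next to each of them lie barriers that can be crossed in one direction only. This yields a *no-return lemma* (Lemma 4.3), which replaces the missing estimate for $\partial_t\varphi$.

Several ingredients are known. We use sub- and supersolutions [3], the local description of turning points [9], and the selection principle for regulated functions [10]. That analyticity excludes ordered arcs of equilibria is an idea from the theory of monotone dynamical systems; see [12]. Our barrier condition is a form of Middleton's no-passing rule [13]. Evolutions with finitely many jumps at transversal folds appear in [15].

Section 2 contains the assumptions and the main statements. Section 3 deals with the stationary equation, and Section 4 with estimates and compactness. Solutions are constructed in Section 5. Section 6 treats the limit $\tau\searrow0$, the control problem, and the examples.

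We write
$$H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\},$$
and denote the inner product of $H$ by $(\cdot,\cdot)$. We put $A:=-\Delta$ with domain $W$, and $B:=A+1$. The embedding $W\subset C^0(\overline\Omega)$ is compact. The notation $y\ll z$ means that $y<z$ everywhere in $\overline\Omega$, and $(1*v)(t):=\int_0^tv$. Constants denoted by $C$ may change from line to line, but do not depend on $\tau\in[0,1]$ or on $u\in\mathcal U_{\rm ad}$.

## 2 General assumptions and main results

We assume:

**(A1)** $\alpha\in(0,1]$, $\gamma>0$ and $\underline u<\overline u$ are fixed constants, and $\tau\in[0,1]$.

**(A2)** $f$ is even and real analytic in $(-r_+,r_+)$, where $0<r_+\le+\infty$. Moreover, $f''(0)<0$, $f'''>0$ in $(0,r_+)$, and $f'(r)/r\to+\infty$ as $r\nearrow r_+$.

Both $f_{\rm reg}$ and $f_{\log}$ satisfy (A2). On the open set $\mathcal O:=\{z\in W:\|z\|_\infty<r_+\}$ we define
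$$F(z):=Az+f'(z),\qquad L(z):=DF(z)=A+f''(z).$$
The map $F:\mathcal O\to H$ is analytic. The lowest eigenvalue $\lambda(z)$ of $L(z)$ is simple and has an eigenfunction $e(z)\gg0$ with $\|e(z)\|_H=1$. Both depend smoothly on $z$.

A solution $z\in\mathcal O$ of $F(z)=g$ is called an *equilibrium* for $g$. It is *stable* if $\lambda(z)\ge0$. We denote the set of stable equilibria for $g$ by $\mathcal S(g)$. For the initial data we assume:

**(A3)** $\mu_0\in W$, $\psi_0\in V$, $w_0\in L^\infty(\Omega)$, and $\varphi_0\in\mathcal S(\mu_0+w_0)$.

By Lemma 3.2, such a $\varphi_0$ exists for every choice of $\mu_0$ and $w_0$. Some results require strict stability:

**(A4)** $\lambda(\varphi_0)>0$.

For $\tau>0$, it is shown in [8, Thm. 2.1] that (1.1)–(1.5) has a unique solution with
$$\mu\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W),$$
$$\varphi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),$$
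and that $\|\varphi\|_{L^\infty(Q)}<r_+$. This holds for any $\varphi_0\in\mathcal O$. For $\tau=0$ we use the following notions.

**Definition 2.1.** Let $J$ be an interval and $g\in C^0(J;L^\infty(\Omega))$. An *upper barrier* for $g$ on $[t_0,t_1]\subset J$ is a function $y\in C^0([t_0,t_1];\mathcal O)$ such that $F(y(t))\ge g(t)+\delta$ for all $t$ and some $\delta>0$. A *lower barrier* satisfies $F(y(t))\le g(t)-\delta$.

A *response* to $g$ is a function $\varphi:J\to\mathcal O$, left-continuous and with right limits in $W$, such that:

* **(R1)** $\varphi(t)\in\mathcal S(g(t))$ for every $t$.
* **(R2)** At every jump, either $\varphi(t)\le\varphi(t+)$ or $\varphi(t)\ge\varphi(t+)$.
* **(R3)** If $y$ is an upper barrier on $[t_0,t_1]$ and $\varphi(t_0)\ll y(t_0)$, then $\varphi\le y$ on $[t_0,t_1]$. The symmetric property holds for lower barriers.

**Definition 2.2.** A *metastable solution* is a triple $(\mu,\varphi,w)$ with
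$$\mu\in C^0([0,T];W)\cap W^{1,\infty}(0,T;V),\qquad w\in W^{1,\infty}(0,T;L^\infty(\Omega)),$$
$$\alpha\partial_t\mu+\varphi\in C^1([0,T];H)\cap C^0([0,T];V),$$
that satisfies (1.1), (1.3) and (1.5), and for which $\varphi$ is a response to $\mu+w$ on $[0,T]$.

Thus (1.2) holds with $\tau=0$ at every time. Condition (R3), which viscous solutions satisfy by the comparison principle, prevents $\varphi$ from jumping out of a strictly stable state. Unless stated otherwise, a solution with $\tau=0$ means a metastable solution. Since $\varphi$ and $u$ determine $\mu$ and $w$, we often call $\varphi$ itself the solution.

**Theorem 2.3.** *Suppose that (A1)–(A3) hold.*

1. *For every $u\in\mathcal U_{\rm ad}$ there is a metastable solution.*
2. *There is $r^*<r_+$ such that $|\varphi|\le r^*$ for all solutions with $\tau\in[0,1]$ and $u\in\mathcal U_{\rm ad}$.*
3. *Let $\varphi_n$ be metastable solutions for $u_n\in\mathcal U_{\rm ad}$, where $u_n\to u$ weakly star in $L^\infty(Q)$. Then a subsequence converges in $C^0(\overline\Omega)$, at all but countably many times, to a metastable solution for $u$.*

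The bounds $\underline u,\overline u$ are arbitrary, so every $u\in L^\infty(Q)$ is covered, including $u=0$. In the next statement, $\mathcal U_{\rm ad}$ carries the complete metric induced by $L^2(Q)$.

**Theorem 2.4.** *Suppose that (A1)–(A4) hold. There is a dense $G_\delta$ set $\mathcal U_*\subset\mathcal U_{\rm ad}$ such that every $u\in\mathcal U_*$ has the following properties.*

1. *There is exactly one metastable solution $(\mu^u,\varphi^u,w^u)$.*
2. *Let $\tau_n\ge0$ tend to $0$, let $u_n\in\mathcal U_{\rm ad}$ tend to $u$ weakly star, and let $(\mu_n,\varphi_n,w_n)$ be corresponding solutions. Then, for all $p<\infty$,*
$$\varphi_n\to\varphi^u\ \text{in }L^p(0,T;C^0(\overline\Omega)),\qquad\varphi_n(T)\to\varphi^u(T)\ \text{in }H,\qquad\mu_n\to\mu^u\ \text{in }C^0(\overline Q).$$

*Moreover, for every $u\in\mathcal U_{\rm ad}$ there are admissible controls $u_\tau\to u$ in $L^2(Q)$ whose viscous solutions converge in $L^2(Q)$, as $\tau\searrow0$, to a metastable solution for $u$.*

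For the control problem we assume:

**(A5)** $b_1,b_2,\kappa\ge0$, $b_3>0$, $\varphi_Q\in L^2(Q)$, $\varphi_\Omega\in H$, and $G:L^2(Q)\to[0,\infty)$ is convex and continuous.

For $\tau>0$, let $j_\tau(u)$ be the cost of $u$ and its viscous state. For $\varepsilon\ge0$ we put
$$m_{\tau,\varepsilon}:=\inf_{u\in\mathcal U_{\rm ad}}\ \sup\{j_\tau(\tilde u):\tilde u\in\mathcal U_{\rm ad},\ \|\tilde u-u\|_{L^1(Q)}\le\varepsilon\},\qquad m_*:=\inf_{u\in\mathcal U_*}\mathcal J(\varphi^u,u).$$
Thus $m_{\tau,0}$ is the optimal value of the problem studied in [8], while $m_{\tau,\varepsilon}$ allows for an error of size $\varepsilon$ in the control.

**Theorem 2.5.** *Suppose that (A1)–(A3) and (A5) hold.*

1. *If $b_2=0$, then $\mathcal J$ attains its minimum over all admissible controls and their metastable solutions.*
2. *If (A4) holds, then, for any $b_2\ge0$,*
$$\lim_{\varepsilon\searrow0}\liminf_{\tau\searrow0}m_{\tau,\varepsilon}=\lim_{\varepsilon\searrow0}\limsup_{\tau\searrow0}m_{\tau,\varepsilon}=m_* .$$

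Finally, we show that jumps, genericity and robustness are all needed. Let $r_s$ denote the positive zero of $f''$.

**Proposition 2.6.** *Assume (A1) and (A2), and take the constant data $\varphi_0=r_0\in(-r_+,-r_s)$, $\mu_0=f'(r_0)$, $\psi_0=w_0=0$.*

1. *If $\tau=0$, $u=0$ and $T>t_s:=\alpha\int_{r_s}^{|r_0|}f''(r)\,r^{-1}dr$, then (1.1)–(1.5) has no solution, metastable or not, with $\varphi\in C^0([0,T];\mathcal O)$.*
2. *There is a smooth control with uncountably many metastable solutions.*
3. *The control bounds and the cost can be chosen so that $\sup_{0<\tau\le1}m_{\tau,0}$ is strictly smaller than the infimum of $\mathcal J$ over all admissible controls and their metastable solutions.*

## 3 Stable solutions of the stationary equation

We first record three standard facts; see [3] for the first two.

**(M1) Strong comparison.** If $y,z\in\mathcal O$, $y\le z$ and $F(y)\le F(z)$, then $y=z$ or $y\ll z$.

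Indeed, $d:=z-y$ satisfies $d\ge(A+K)^{-1}d$ for large $K$, and $(A+K)^{-1}$ is strongly positive on $C^0(\overline\Omega)$. A consequence is the *sliding principle*: two continuous paths in $\mathcal O$ with $F(y(t))<F(z(t))$ a.e. in $\Omega$ for every $t$, and with $y\le z$ initially, satisfy $y(t)\ll z(t)$ throughout. Also, the conclusion of (R3) improves to $\varphi\ll y$, so responses on adjacent intervals can be concatenated.

**(M2) Monotone iteration.** Let $g\in L^\infty(\Omega)$, $y\in\mathcal O$ and $F(y)\le g-\delta$ with $\delta>0$. Then there is an equilibrium $y^+\gg y$ that lies below every $z\in\mathcal O$ with $z\ge y$ and $F(z)\ge g$.

Here one uses that constants close to $r_+$ are supersolutions. The equilibrium $y^+$ is stable, since otherwise $y^+-\varepsilon e(y^+)$ would be such a $z$ for small $\varepsilon>0$.

**(M3) Compactness.** If $\|g\|_\infty\le M$, then all equilibria for $g$ satisfy $\|z\|_\infty\le r_M<r_+$ and $\|z\|_W\le C_M$, by the maximum principle. For $y,z\in\mathcal O$ bounded in modulus by $r<r_+$, elliptic regularity gives
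$$\|y-z\|_W\le C_r\big(\|F(y)-F(z)\|_H+\|y-z\|_H\big).\tag{3.1}$$
Suppose that $\|z_n\|_\infty\le r$, and that $F(z_n)$ is bounded in $H$ and tends to $g$ in $V^*$. Then a subsequence converges uniformly to an equilibrium for $g$, which is stable if all $z_n$ are. The convergence holds in $W$ if $F(z_n)\to g$ in $H$.

In the following, we put
$$\beta(z):=\int_\Omega f'''(z)\,e(z)^3 .$$

**Lemma 3.1.** *Let $z\in\mathcal S(g)$. The solutions $(y,p,h)\in W\times\mathbb R\times H$ of $F(y)=g+h+p$ near $(z,0,0)$ are given by analytic maps*
$$y=Z(s,h),\qquad p=P(s,h),$$
*where $s$ is the mean value of $y-z$. Put $z[s]:=Z(s,0)$ and $p_z(s):=P(s,0)$, so that*
$$F(z[s])=g+p_z(s).\tag{3.2}$$
*Then $\frac d{ds}z[s]\gg0$ for small $|s|$. If $\lambda(z)>0$, then $p_z'(0)>0$. If $\lambda(z)=0$, then $p_z'(0)=0$, $p_z''(0)$ is a positive multiple of $\beta(z)$, and*
$$D_hP(0,0)[h]=-\frac{(h,e(z))}{(1,e(z))}.\tag{3.3}$$

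*Proof.* Let $\bar\xi$ denote the mean value of $\xi$. The operator $(\xi,p)\mapsto(L(z)\xi-p,\bar\xi)$ from $W\times\mathbb R$ to $H\times\mathbb R$ is Fredholm of index zero. An element of its kernel satisfies $(L(z)\xi,\xi)=0$. Since $L(z)\ge0$, $\xi$ is a multiple of $e(z)$, and $\bar\xi=0$ forces $\xi=0$ and $p=0$. Hence the analytic implicit function theorem applies.

The derivative $\xi$ of $z[s]$ at $0$ satisfies $L(z)\xi=p_z'(0)$ and $\bar\xi=1$. If $\lambda(z)>0$, then $L(z)^{-1}1\gg0$, so $p_z'(0)>0$ and $\xi\gg0$. If $\lambda(z)=0$, testing with $e(z)$ gives $p_z'(0)=0$, so $\xi$ is a positive multiple of $e(z)$. For the remaining claims, differentiate the equation twice in $s$, or once in $h$, and test with $e(z)$. ∎

**Lemma 3.2.** *For every $g\in L^\infty(\Omega)$, the set $\mathcal S(g)$ is finite and nonempty. For each $z\in\mathcal S(g)$ we have $p_z(s)\ne0$ for all small $s\neq0$.*

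*Proof.* Applying (M2) to a constant close to $-r_+$ shows that $\mathcal S(g)\ne\emptyset$.

The equilibria near $z\in\mathcal S(g)$ are the $z[s]$ with $p_z(s)=0$. By analyticity, $z$ fails to be isolated among the equilibria if and only if $p_z\equiv0$. The set $\mathcal C$ of these non-isolated stable equilibria is compact by (M3).

Suppose that $\mathcal C\ne\emptyset$, and choose $z\in\mathcal C$ with the largest mean value. Then all $z[s]$ are non-isolated equilibria, and $L(z[s])\frac d{ds}z[s]=0$. As $\frac d{ds}z[s]\gg0$, it follows that $\lambda(z[s])=0$. Thus $z[s]\in\mathcal C$ for small $s>0$, which contradicts the choice of $z$. Hence $\mathcal C=\emptyset$, and the compact set $\mathcal S(g)$ is discrete. ∎

We call $z$ a *fold* if $\lambda(z)=0$ and $\beta(z)\ne0$. The next lemma is stated for $\beta(z)<0$. The other case follows from the symmetry $F(-z)=-F(z)$.

**Lemma 3.3.** *Let $g\in L^\infty(\Omega)$, and let $z\in\mathcal S(g)$ be a fold with $\beta(z)<0$.*

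**(a)** *There is $z^\sharp\in\mathcal S(g)$ with $z^\sharp\gg z$ that lies below every $y\in\mathcal O$ with $y\gg z$ and $F(y)\ge g$. In particular, no other equilibrium lies between $z$ and $z^\sharp$.*

**(b)** *For every $\theta>0$ there is $\rho>0$ such that $F(y)=g+h$ has no solution $y\in\mathcal O$ with $\|y-z\|_\infty\le\rho$, whenever*
$$0<\|h\|_H\le\rho\quad\text{and}\quad(h,e(z))\ge\theta\|h\|_H .$$

*Proof.* By Lemma 3.1, there is a small $s_1>0$ with $p_z(s)<0$ for $0<|s|\le s_1$. Define $z^\sharp:=z[s_1]^+$ by (M2). If $y\gg z$ and $F(y)\ge g$, then $y\gg z[s]$ for very small $s>0$. Sliding gives $y\gg z[s_1]$, so $y\ge z^\sharp$. Together with (M1), this proves (a).

For (b), a solution $y$ would be close to $z$ in $W$ by (3.1). Hence $P(s,h)=0$ for some small $s$. On the other hand, (3.3) gives
$$P(s,h)=p_z(s)-\frac{(h,e(z))}{(1,e(z))}+o(1)\|h\|_H\qquad\text{as }(s,h)\to0 .$$
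This is negative if $\rho$ is small. ∎

## 4 Uniform estimates and compactness

### 4.1 Uniform estimates

We first eliminate $\mu$. With $\Lambda:=(A/\alpha)^{1/2}$, put
$$\mu^f(t):=\cos(t\Lambda)\mu_0+\alpha^{-1}\Lambda^{-1}\sin(t\Lambda)\psi_0,$$
$$\mathcal K\varphi(t):=\frac1\alpha\int_0^t\cos((t-s)\Lambda)\varphi(s)\,ds,\qquad\mathcal R\varphi(t):=\frac1\alpha\int_0^t\Lambda\sin((t-s)\Lambda)\varphi(s)\,ds.$$
Here $\Lambda^{-1}\sin(t\Lambda)$ acts as multiplication by $t$ on constants. We have $\mu^f\in C^0([0,T];W)\cap C^1([0,T];V)$. For $\varphi\in L^1(0,T;W)$, the functions $\mathcal K\varphi$ and $\mathcal R\varphi$ are continuous in $W$ and $V$, respectively, and
$$\|\mathcal K\varphi(t)\|_H\le C\int_0^t\|\varphi\|_H,\qquad\|\mathcal K\varphi(t)\|_W+\|\mathcal R\varphi(t)\|_V\le C\int_0^t\|\varphi\|_W .\tag{4.1}$$

By Duhamel's formula, (1.1) with its boundary and initial conditions is equivalent to $\mu=\mu^f-\mathcal K\varphi$. Let $w$ solve (1.3), and set $\ell_u:=\mu^f+w$. The system then reads
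$$\tau\partial_t\varphi+F(\varphi)=g,\qquad g=\ell_u-\mathcal K\varphi,\qquad\varphi(0)=\varphi_0,\tag{4.2}$$
and we have
$$\partial_tg=\partial_t\ell_u+\mathcal R\varphi-\varphi/\alpha.\tag{4.3}$$
If $\varphi$ is a response to $\ell_u-\mathcal K\varphi$, then the regularity required in Definition 2.2 follows from these formulas.

**Lemma 4.1.** *There are $K>0$ and $r^*<r_+$ such that every solution with $\tau\in[0,1]$ and $u\in\mathcal U_{\rm ad}$ satisfies $|\varphi|\le r^*$ and*
$$\|\varphi\|_{L^2(0,T;W)}+\|g\|_{L^\infty(Q)}+\|\partial_tg\|_{L^\infty(0,T;H)}+\tau^{1/2}\|\partial_t\varphi\|_{L^2(Q)}\le K,$$
*where the last term is omitted for $\tau=0$. The same bounds hold for solutions on shorter time intervals. They are locally uniform with respect to $(\varphi_0,w_0)\in\mathcal O\times L^\infty(\Omega)$.*

*Proof.* **First estimate.** Put $c_0:=-f''(0)>0$. By (A2), $f''\ge-c_0$ and $f'(r)r\ge r^2-C$. Testing (4.2) with $A\varphi+c_0\varphi$ gives
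$$\frac\tau2\frac d{dt}\big(\|\nabla\varphi\|_H^2+c_0\|\varphi\|_H^2\big)+\|A\varphi\|_H^2+c_0\|\varphi\|_H^2\le C+(g,A\varphi+c_0\varphi).$$
By Young's inequality and (4.1),
$$\int_0^t\|\varphi\|_W^2\le C+C\int_0^t\Big(\int_0^s\|\varphi\|_W^2\Big)ds .$$
Gronwall's lemma bounds $\varphi$ in $L^2(0,T;W)$.

**Second estimate.** By (4.1), $\mathcal K\varphi$ is now bounded in $L^\infty(0,T;W)$, so $g$ is bounded in $L^\infty(Q)$. Comparison with constants in (4.2) gives $|\varphi|\le r^*$. The bound for $\partial_tg$ follows from (4.3).

**Third estimate.** For $\tau>0$ we test (4.2) with $\partial_t\varphi$ and find
$$\tau\iint_Q|\partial_t\varphi|^2+\Big[\int_\Omega\Big(\frac12|\nabla\varphi|^2+f(\varphi)-g\varphi\Big)\Big]_0^T=-\iint_Q\varphi\,\partial_tg .$$
The previous estimates give the remaining bound. ∎

Suppose that $u_n\to u$ weakly star and that corresponding solutions $\varphi_n$ tend to $\hat\varphi$ weakly in $L^2(0,T;W)$. By Lemma 4.1 and Ascoli's theorem,
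$$g_n\to\hat g:=\ell_u-\mathcal K\hat\varphi\quad\text{in }C^0([0,T];V^*),\qquad\text{where }\hat g\in C^0([0,T];L^\infty(\Omega)).\tag{4.4}$$

### 4.2 Compactness of responses

The convergence in (4.4) is not pointwise in space. It nevertheless suffices to transfer barriers.

**Lemma 4.2.** *Let $g_n,g\in C^0([0,T];L^\infty(\Omega))$, where $g_n$ is bounded in $L^\infty(Q)$ and tends to $g$ in $C^0([0,T];V^*)$. Let $\tau_n\ge0$ tend to $0$. Let $\varphi_n$ be a strong solution of $\tau_n\partial_t\varphi_n+F(\varphi_n)=g_n$ with $\|\varphi_n\|_{L^\infty(Q)}<r_+$ if $\tau_n>0$, and a response to $g_n$ if $\tau_n=0$. If $y$ is an upper barrier for $g$ on $[t_0,t_1]$, then*
$$\limsup_{n\to\infty}\ \sup_\Omega(\varphi_n-y)(t_0)<0\quad\Longrightarrow\quad\limsup_{n\to\infty}\sup_{\Omega\times[t_0,t_1]}(\varphi_n-y)\le0 .$$
*The symmetric statement holds for lower barriers.*

*Proof.* Define $y_n$ by
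$$\tau_n\partial_ty_n+By_n=By+g_n-g,$$
with $y_n(t_0)=y(t_0)$ if $\tau_n>0$. We claim that $y_n\to y$ uniformly.

By interpolation, $g_n-g\to0$ in $C^0([0,T];D(B^{-1/10}))$. Also, $D(B^{4/5})\subset H^{8/5}(\Omega)\subset C^0(\overline\Omega)$. This proves the claim for $\tau_n=0$. For $\tau_n>0$, extend $y$ constantly to the left of $t_0$. Then
$$y_n(t)-y(t)=\int_0^\infty e^{-\sigma B}B\big(y(t-\tau_n\sigma)-y(t)\big)d\sigma+\int_0^{(t-t_0)/\tau_n}e^{-\sigma B}(g_n-g)(t-\tau_n\sigma)\,d\sigma .$$
The norm of $e^{-\sigma B}:D(B^{-1/10})\to D(B^{4/5})$ is at most $C\sigma^{-9/10}e^{-\sigma/2}$, and $By$ is uniformly continuous in $H$. The claim follows.

For large $n$ we therefore have
$$\tau_n\partial_ty_n+F(y_n)-g_n=F(y)-g+(y-y_n)+f'(y_n)-f'(y)\ge\delta/2$$
and $\varphi_n(t_0)\ll y_n(t_0)$. The parabolic comparison principle, or (R3), yields $\varphi_n\le y_n$. ∎

The next result is the key to compactness in time. It involves neither the speed of the load nor any nondegeneracy condition.

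**Lemma 4.3 (no return).** *Let $g_*\in L^\infty(\Omega)$ and $M,\varepsilon>0$. There is $\eta>0$ with the following property. Let $\varphi$ be a response to $g$ on an interval $J$, where*
$$\|g(t)\|_\infty\le M,\qquad\|g(t)-g_*\|_{V^*}\le\eta\qquad\text{for all }t\in J.$$
*Then $J$ splits into consecutive intervals $J_1,\dots,J_N$, and there is a chain $z_1\ll\dots\ll z_N$ or $z_1\gg\dots\gg z_N$ in $\mathcal S(g_*)$, such that*
$$\|\varphi(t)-z_i\|_\infty\le\varepsilon\quad\text{for }t\in J_i .$$
*In particular, $N\le\#\mathcal S(g_*)$.*

*Proof.* By Lemmas 3.1 and 3.2, we can fix $s>0$ such that, for all $z,z'\in\mathcal S(g_*)$, we have $p_z(\pm s)\ne0$ and
$$z[-s]\ll z\ll z[s],\qquad\text{and}\qquad z[s]\ll z',\ \ z\ll z'[-s]\quad\text{whenever }z\ll z'.\tag{4.5}$$
Let $N_z$ be the closed ball of radius $\varepsilon$ about $z$ in $C^0(\overline\Omega)$. After decreasing $\varepsilon$, we may assume the following:

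* The balls $N_z$ have positive mutual distances.
* An element of $N_z$ can lie below an element of $N_{z'}$ only if $z\le z'$.
* The inequalities in (4.5) hold with a margin greater than $2\varepsilon$.

If $\eta$ is small, then (M3) shows that $\varphi(t)$ always lies in one of the balls. Consider
$$y_z^\pm(t):=z[\pm s]+B^{-1}(g(t)-g_*).$$
The last term is bounded in $W$ and small in $V$. Hence it tends to zero uniformly as $\eta\to0$, and $F(y_z^\pm(t))-g(t)\to p_z(\pm s)$ uniformly. For small $\eta$, each $y_z^\pm$ is thus within $\varepsilon$ of $z[\pm s]$, and it is *either an upper or a lower barrier* on all of $J$.

Since $\varphi$ has one-sided limits, it changes balls only finitely often on compact subintervals, and only by jumps. Suppose that it jumps from $N_z$ to a different ball $N_{z'}$ at time $t$. By (R2) and (M1), $z\ll z'$ or $z\gg z'$. Consider the first case.

Then $\varphi\ll y_{z'}^-$ at time $t$, and $\varphi\gg y_{z'}^-$ immediately afterwards. By (R3), $y_{z'}^-$ cannot be an upper barrier. It is therefore a lower barrier, and $\varphi\ge y^-_{z'}$ at all later times in $J$. By (4.5), $\varphi$ can never again enter a ball $N_{z''}$ with $z''\ll z'$. So the next change, if any, is again upward. Induction finishes this case, and the other case is symmetric. ∎

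**Proposition 4.4.** *Let $g_n$ and $g$ be as in Lemma 4.2. Let $\varphi_n$ be responses to $g_n$ on $[0,T]$ with $\varphi_n(0)\to\varphi_0$ uniformly. Then a subsequence converges in $C^0(\overline\Omega)$, at all but countably many times, to a response $\varphi$ to $g$ with $\varphi(0)=\varphi_0$.*

*Proof.* Fix $k\in\mathbb N$. We apply Lemma 4.3 with $\varepsilon=1/k$ and $g_*=g(t_*)$ for each $t_*\in[0,T]$, and pass to a finite cover of $[0,T]$. For large $n$, the function $\varphi_n$ is then uniformly within $1/k$ of a step function. The number of steps is bounded independently of $n$, and the values lie in a finite set independent of $n$.

Along a diagonal subsequence, for every $k$ the break points converge and the list of values is eventually constant. Let $D$ be the countable set of all limits of break points. For $t\notin D$, the sequence $\varphi_n(t)$ is Cauchy in $C^0(\overline\Omega)$. Its limit is, outside $D$, a uniform limit of step functions, so it has one-sided limits everywhere.

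Let $\varphi$ be the left-continuous version of this limit, with $\varphi(0)=\varphi_0$. By (M3) it satisfies (R1). By (3.1), its one-sided limits are attained in $W$.

To prove (R2) at $t_*<T$, choose times of convergence $t'\le t_*<t''$ near $t_*$, with $t'=0$ if $t_*=0$. By Lemma 4.3, $\varphi_n(t')$ and $\varphi_n(t'')$ are within $\varepsilon$ of two comparable functions. Let $n\to\infty$, then $t',t''\to t_*$, and finally $\varepsilon\to0$. This shows that $\varphi(t_*)$ and $\varphi(t_*+)$ are comparable.

To prove (R3), let $y$ be an upper barrier with $\varphi(t_0)\ll y(t_0)$. If $t_0>0$, we extend $y$ constantly a little to the left and thereby move $t_0$ to a time of convergence. Lemma 4.2 gives $\varphi\le y$ at all times of convergence, and left-continuity gives it everywhere. Lower barriers are treated in the same way. ∎

## 5 Existence of solutions

We call a metastable solution *transversal* if there is a finite set $\mathcal T\subset(0,T)$ with the following properties.

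* For $t\in[0,T]\setminus\mathcal T$, $\varphi$ is continuous at $t$ and $\lambda(\varphi(t))>0$.
* For $a\in\mathcal T$, the state $z:=\varphi(a)$ is a fold, $\varphi(a+)=z^\sharp$, $\lambda(z^\sharp)>0$, and
$$\operatorname*{ess\,lim}_{t\searrow a}\ \beta(z)\,\big(\partial_t\ell_u(t)+\mathcal R\varphi(t)-z/\alpha,\ e(z)\big)<0 .\tag{5.1}$$

In view of (4.3), condition (5.1) says that the load would move past the fold if $\varphi$ stayed at $z$.

We will construct transversal solutions for a dense set of controls. We use the following form of the parametric transversality theorem [11, Ch. 5]. *Let $X,Y,P$ be separable Banach spaces, $U\subset X$ open, and $\Phi\in C^1(U\times P;Y)$. Suppose that, at every zero of $\Phi$, the derivative $D\Phi$ is onto and $D_x\Phi$ is Fredholm of index at most zero. Then, for $v$ in a residual subset of $P$, $D_x\Phi(x,v)$ is onto at every zero of $\Phi(\cdot,v)$.* If the index is negative, this means that $\Phi(\cdot,v)$ has no zeros.

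**Lemma 5.1.** *Let $a<T$ and $g_0\in C^1([a,T+1];H)\cap C^0([a,T+1];L^\infty(\Omega))$. Let $z_a\in\mathcal S(g_0(a))$ with $\lambda(z_a)>0$. For $v$ in a dense subset of $W$, the load*
$$g_v(t):=g_0(t)+(t-a)v$$
*has a response on $[a,T]$ that starts from $z_a$ and is continuous with $\lambda>0$, except at finitely many $t\in(a,T)$. At each of these times it jumps from a fold $z$ to $z^\sharp$, and*
$$\lambda(z^\sharp)>0,\qquad\beta(z)\,(\partial_tg_v(t),e(z))<0.$$

*Proof.* **Choice of $v$.** For $t\in(a,T+1)$ consider
$$\Phi_1(z,t;v):=\big(F(z)-g_v(t),\lambda(z)\big),\qquad\Phi_2(z;v):=\Phi_1(z,T;v),$$
$$\Phi_3(z,z',t;v):=\big(\Phi_1(z,t;v),\Phi_1(z',t;v)\big).$$
We restrict $\Phi_3$ to the open set where $z\ll z'$ and $\beta(z)\beta(z')\neq0$. For fixed $v$, these maps are Fredholm of index $0$, $-1$ and $-1$. Their full derivatives thus have closed range, so it suffices to show that these ranges have trivial annihilators at zeros.

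We have $D\lambda(z)[\xi]=\int_\Omega f'''(z)e(z)^2\xi$. Since $f'''$ vanishes only at $0$, and $\lambda(0)=f''(0)<0$,
$$D\lambda(z)\ne0\quad\text{whenever }\lambda(z)=0.\tag{5.2}$$
Let $(y,\varrho)\in H\times\mathbb R$ annihilate the range of $D\Phi_1$ or $D\Phi_2$. Varying $v$ gives $y=0$, and then (5.2) gives $\varrho=0$.

Now let $(y,\varrho,y',\varrho')$ annihilate the range of $D\Phi_3$. Varying $v$ gives $y+y'=0$. Varying $z$ gives
$$(L(z)\xi,y)+\varrho\,D\lambda(z)[\xi]=0\quad\text{for all }\xi\in W.$$
The choice $\xi=e(z)$ yields $\varrho\beta(z)=0$. Hence $\varrho=0$ and $y\in\mathbb Re(z)$. In the same way, $\varrho'=0$ and $y'\in\mathbb Re(z')$.

It remains to exclude $e(z)=e(z')=:e$. In that case $f''(z)=f''(z')$ pointwise, so (A2) gives $z'=-z\gg0$. Since $F$ is odd and $F(z)=F(z')$, we obtain $F(z')=0$. But then
$$0=(L(z')e,z')-(F(z'),e)=\int_\Omega\big(z'f''(z')-f'(z')\big)e>0,$$
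because $(rf''-f')'=rf'''>0$ for $r>0$. This contradiction shows that the transversality theorem applies to all three maps.

Fix $v$ in the intersection of the three residual sets. Then $\Phi_2$ and $\Phi_3$ have no zeros. At each zero $(z,t)$ of $\Phi_1$, the operator
$$(\xi,\vartheta)\mapsto\big(L(z)\xi-\vartheta\,\partial_tg_v(t),\ D\lambda(z)[\xi]\big)$$
is bijective. Surjectivity gives $(\partial_tg_v(t),e(z))\ne0$. Injectivity, applied to $(e(z),0)$, gives $\beta(z)\ne0$. The zeros are isolated, so by (M3) only finitely many have $t\in[a+\delta,T]$, for any $\delta>0$.

**Construction of the response.** By the implicit function theorem, a continuous branch with $\lambda>0$ starts from $z_a$. Suppose that its maximal interval is $[a,b)$ with $b\le T$. Its cluster set at $b$ is a connected subset of the finite set $\mathcal S(g_v(b))$, hence a single point $z$. Maximality gives $\lambda(z)=0$. Therefore $b<T$ and $z$ is a fold.

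If $\beta(z)(\partial_tg_v(b),e(z))$ were positive, then Lemma 3.3(b) would exclude equilibria near $z$ shortly before $b$. So this product is negative. Moreover, $\lambda(z^\sharp)>0$, since otherwise $z$ and $z^\sharp$ would give a zero of $\Phi_3$.

We continue with the branch through $z^\sharp$, and reach $T$ after finitely many such steps. Conditions (R1) and (R2) are clear. Condition (R3) follows from the sliding principle on the continuous pieces and from Lemma 3.3(a) at the jumps. ∎

We now close the feedback loop between $\varphi$ and the load.

**Proposition 5.2.** *Under (A1)–(A4), the controls that admit a transversal solution are dense in $\mathcal U_{\rm ad}$.*

*Proof.* It suffices to approximate a control $u\in C^0(\overline Q)$ with $\underline u<u<\overline u$ in $\overline Q$. We extend $u$ continuously up to time $T+1$, and fix a small $\eta>0$.

**Reduction.** We seek a continuous, piecewise affine $\Gamma:[0,T]\to W$ with $\Gamma(0)=0$, and a response $\varphi$ to $g:=\ell_u+\Gamma$ starting from $\varphi_0$, such that
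$$c:=\partial_t\Gamma+\varphi/\alpha-\mathcal R\varphi\quad\text{satisfies}\quad\|c(t)\|_W\le3\eta\ \text{ for a.e. }t.\tag{5.3}$$
Then $\Gamma+\mathcal K\varphi=1*c$, and hence
$$g=\ell_{\tilde u}-\mathcal K\varphi,\qquad\text{where }\tilde u:=u+\gamma c+1*c .$$
So $\varphi$ is a metastable solution for $\tilde u$. We have $\|\tilde u-u\|_{L^\infty(Q)}\le C\eta$, and $\tilde u$ is admissible for small $\eta$.

We check that $\mathcal R\varphi$ takes values in $W$. Let $\varphi$ be a response to $\ell_u+\Gamma$ on $[0,b)$, with $\Gamma$ bounded in $W$. Then
$$\varphi=B^{-1}w+B^{-1}\big(\mu^f+\Gamma+\varphi-f'(\varphi)\big).$$
The first term belongs to $C^1([0,b];W)$. By (M3), the second belongs to $L^\infty(0,b;D(B^{3/2}))$. The operator $\mathcal R$ maps both spaces into $C^0([0,b];W)$, the first after an integration by parts in time. Thus
$$\mathcal R\varphi\in C^0([0,b];W).\tag{5.4}$$

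**The inductive step.** Put $t_0=0$. Suppose that $\Gamma$ and $\varphi$ have been constructed on $[0,t_k]$, where $t_k<T$ and $\lambda(\varphi(t_k))>0$. Apply Lemma 5.1 with $a=t_k$ and $g_0=\ell_u+\Gamma(t_k)$, choosing $v$ so that
$$\|v+\varphi(t_k)/\alpha-\mathcal R\varphi(t_k)\|_W<\eta .$$
Continue $\Gamma$ with slope $v$, and continue $\varphi$ as in that lemma. Let $t'\in(t_k,T]$ be maximal with $\|c\|_W\le2\eta$ on $(t_k,t')$.

If $\varphi$ is continuous at $t'$, we set $t_{k+1}:=t'$. Otherwise we keep the jump at $t'$, change the slope there to
$$v-\big(\varphi(t'+)-\varphi(t')\big)/\alpha,$$
and follow the strictly stable branch through $\varphi(t'+)$ for the new load. This makes $c$ continuous at $t'$. We stop at a time $t_{k+1}\in(t',T]$ so close to $t'$ that (5.3) still holds.

In both cases $\lambda(\varphi(t_{k+1}))>0$. Moreover, if $t_{k+1}<T$, then
$$\varphi/\alpha-\mathcal R\varphi\ \text{ has oscillation at least $\eta$ in $W$ on }[t_k,t_{k+1}].\tag{5.5}$$

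**Termination.** Suppose that there are infinitely many steps, so that $t_k\nearrow b\le T$. On each $[0,t_k]$, $\varphi$ is a solution for an admissible control. By Lemma 4.1 and (M3), it is bounded in $W$ on $[0,b)$. Hence $\Gamma=1*c-\mathcal K\varphi$ has a limit in $W$ at $b$, and $g$ has a limit $g_*$ in $L^\infty(\Omega)$.

Lemma 4.3 shows that, for every $\varepsilon>0$, $\varphi$ stays in a single $\varepsilon$-ball of $C^0(\overline\Omega)$ on some interval $(b-\delta,b)$. By (3.1), $\varphi(b-)$ exists in $W$. Together with (5.4), this contradicts (5.5). So $T$ is reached after finitely many steps.

**Transversality.** Let $a$ be a jump time and $z=\varphi(a)$. Since $\partial_t\ell_{\tilde u}+\mathcal R\varphi=\partial_tg+\varphi/\alpha$, we have
$$\lim_{t\searrow a}\big(\partial_t\ell_{\tilde u}(t)+\mathcal R\varphi(t)-z/\alpha\big)=\partial_tg(a-)+\vartheta\,(z^\sharp-z)/\alpha .$$
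Here $\vartheta=0$ if the slope was changed at $a$, and $\vartheta=1$ otherwise. By Lemmas 5.1 and 3.3(a), both $(\partial_tg(a-),e(z))$ and $(z^\sharp-z,e(z))$ have the sign of $-\beta(z)$. This proves (5.1). ∎

**Proof of Theorem 2.3.** Part 2 is contained in Lemma 4.1. Part 3 follows from (4.4) and Proposition 4.4, since the weak and pointwise limits of $\varphi_n$ agree. Under (A4), part 1 follows from part 3 and Proposition 5.2.

Now let $\lambda(\varphi_0)=0$. By (5.2), there is $\xi\in C_c^\infty(\Omega)$ with $D\lambda(\varphi_0)[\xi]>0$. For large $n$, the data
$$\varphi_0^n:=\varphi_0+\xi/n,\qquad w_0^n:=F(\varphi_0^n)-\mu_0$$
satisfy (A3) and (A4), and $w_0^n\to w_0$ in $L^\infty(\Omega)$. Take metastable solutions for these data and the control $u$. The bounds of Lemma 4.1 and the convergence (4.4) remain valid, so Proposition 4.4 yields the required solution. ∎

## 6 Asymptotic analysis

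### 6.1 Convergence of the state variables

**Proposition 6.1.** *Assume (A1)–(A4), and let $\varphi$ be a transversal solution for $u\in\mathcal U_{\rm ad}$. Let $\tau_n\ge0$ tend to $0$, let $u_n\in\mathcal U_{\rm ad}$ tend to $u$ weakly star, and let $\varphi_n$ be corresponding solutions. Then $\varphi_n\to\varphi$ in $L^2(Q)$ and $\varphi_n(T)\to\varphi(T)$ in $H$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this property. We may thus assume that $\varphi_n\to\hat\varphi$ weakly in $L^2(0,T;W)$ and that (4.4) holds.

By Lemma 4.1, $F(\varphi_n)-g_n\to0$ in $L^2(Q)$. We may assume that it tends to zero in $H$ for all $t$ in a set $\mathcal N$ of full measure. For $t\in\mathcal N$, (M3) shows that $\{\varphi_n(t)\}$ is relatively compact in $C^0(\overline\Omega)$. Its set $\omega(t)$ of cluster points consists of equilibria for $\hat g(t)$, which are not yet known to be stable.

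Let $a\in[0,T]$ be maximal such that $\varphi_n(t)\to\varphi(t)$ uniformly for a.e. $t<a$. Then $\hat\varphi=\varphi$ a.e. in $(0,a)$, and $\hat g=g$ on $[0,a]$. Put $z:=\varphi(a)$. Let $z^*:=z^\sharp$ if $a\in\mathcal T$, and $z^*:=z$ otherwise. By symmetry, we may assume that $z\le z^*$.

**Trapping.** For small $s>0$, Lemma 3.1 gives $p_z(-s)<0<p_{z^*}(s)$. Hence $z[-s]$ is a lower barrier and $z^*[s]$ is an upper barrier for $\hat g$ near $a$. We apply Lemma 4.2, starting at a time of convergence slightly before $a$, or at $0$ if $a=0$. For some $\delta_s>0$ this yields
$$z[-s]-o(1)\le\varphi_n(t)\le z^*[s]+o(1)\qquad\text{for }a\le t\le\min\{a+\delta_s,T\}.\tag{6.1}$$

If $a=T$, then (6.1) gives $\varphi_n(T)\to\varphi(T)$, and the proposition is proved. Suppose that $a<T$. By (6.1), (M3) and Lemma 3.3(a),
$$\sup_{y\in\omega(t)}\min\{\|y-z\|_\infty,\|y-z^*\|_\infty\}\to0\qquad\text{as }t\searrow a,\ t\in\mathcal N.\tag{6.2}$$

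**The jump is not delayed.** Let $a\in\mathcal T$, so that $\beta(z)<0$. We show that $z$ can be omitted from (6.2).

The function $\mathcal R(\hat\varphi-\varphi)$ is continuous and vanishes at $a$. By (5.1), there are $\theta_0,\rho,\delta>0$ such that
$$\big(\partial_t\ell_u(t)+\mathcal R\hat\varphi(t)-y/\alpha,\ e(z)\big)\ge\theta_0\quad\text{for a.e. }t\in(a,a+\delta)\text{ and }\|y-z\|_\infty\le\rho.\tag{6.3}$$
Fix $s>0$ with $p_z(s)<0$ and $z\ll z[s]\ll z^*$. Let $N$ and $N^*$ be the closed $\rho$-balls about $z$ and $z^*$ in $C^0(\overline\Omega)$.

We first decrease $\rho$ so that Lemma 3.3(b) applies with $\theta=\theta_0/K$, and so that $N$ lies strictly below and $N^*$ strictly above $z[s]$. We then decrease $\delta$ so that $K\delta\le\rho$, $z[s]$ is a lower barrier for $\hat g$ on $[a,a+\delta]$, and $\omega(t)\subset N\cup N^*$ for $t\in\mathcal N\cap(a,a+\delta)$.

Suppose that $\varphi_{n_j}(t_1)\to y\in N$ for some subsequence and some $t_1\in\mathcal N\cap(a,a+\delta)$. For $t\in\mathcal N\cap(a,t_1)$, the sequence $\varphi_{n_j}(t)$ has no cluster point in $N^*$, since Lemma 4.2 would otherwise give $y\ge z[s]$. Hence
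$$\limsup_j\|\varphi_{n_j}(t)-z\|_\infty\le\rho\quad\text{for a.e. }t\in(a,t_1).$$
The weak limit therefore satisfies $\hat\varphi(t)\in N$ for a.e. $t\in(a,t_1)$. By (4.3) and (6.3), the increment $h:=\hat g(t_1)-g(a)$ satisfies
$$(h,e(z))\ge\theta_0(t_1-a)\ge\theta\|h\|_H,\qquad0<\|h\|_H\le\rho .$$
Since $F(y)=g(a)+h$, this contradicts Lemma 3.3(b).

**Conclusion of the proof.** In all cases, $\omega(t)$ and $\varphi(t)$ approach $z^*$ as $t\searrow a$. Since $\lambda(z^*)>0$, we have
$$(F(y)-F(y'),y-y')\ge\tfrac12\lambda(z^*)\|y-y'\|_H^2\tag{6.4}$$
for all $y,y'\in\mathcal O$ that are uniformly close to $z^*$. For a.e. $t>a$ near $a$, the set $\omega(t)$ is thus the singleton $\{\hat\varphi(t)\}$. By (6.4) and (4.1),
$$\|\hat\varphi(t)-\varphi(t)\|_H\le C\|\hat g(t)-g(t)\|_H\le C\int_a^t\|\hat\varphi-\varphi\|_H,$$
with $C$ now depending on $z^*$. Gronwall's lemma gives $\hat\varphi=\varphi$ beyond $a$, which contradicts the maximality of $a$. ∎

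**Proof of Theorem 2.4.** We measure the distance between solutions by
$$\|\varphi-\varphi'\|_{L^2(Q)}+\|\varphi(T)-\varphi'(T)\|_H .$$
For $k\in\mathbb N$, let $\mathcal U_k$ consist of the $u\in\mathcal U_{\rm ad}$ with the following property: there are $\tau_0>0$ and a weak star neighborhood of $u$ in $\mathcal U_{\rm ad}$ such that the solutions with $0\le\tau<\tau_0$ and control in this neighborhood form a set of diameter less than $1/k$.

Each $\mathcal U_k$ is relatively weak star open, hence open for the $L^2(Q)$ metric. The weak star topology on $\mathcal U_{\rm ad}$ is metrizable, so Proposition 6.1 shows that $\mathcal U_k$ contains every control with a transversal solution. By Proposition 5.2, $\mathcal U_*:=\bigcap_k\mathcal U_k$ is a dense $G_\delta$ set.

For $u\in\mathcal U_*$, Theorem 2.3 provides a metastable solution. The definition of $\mathcal U_*$ gives its uniqueness, and convergence to it in the above distance. The other convergences follow by interpolation from Lemma 4.1, (4.1), and the identity $\mu_n-\mu^u=-\mathcal K(\varphi_n-\varphi^u)$.

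Finally, let $u\in\mathcal U_{\rm ad}$ be arbitrary, and choose $u_k\in\mathcal U_*$ with $u_k\to u$ in $L^2(Q)$. By Theorem 2.3, a subsequence of $\varphi^{u_k}$ converges in $L^2(Q)$ to a metastable solution for $u$. Along this subsequence, take $u_\tau:=u_{k(\tau)}$ with $k(\tau)\to\infty$ sufficiently slowly. ∎

### 6.2 The optimal control problem

**Proof of Theorem 2.5.** Part 1 follows from Theorem 2.3 by the direct method, since $G$ and the $L^2(Q)$ norm are weakly lower semicontinuous.

For part 2, note that the $L^1(Q)$ and $L^2(Q)$ topologies agree on $\mathcal U_{\rm ad}$. If $u\in\mathcal U_*$, then Theorem 2.4 shows that $j_\tau(\tilde u)\to\mathcal J(\varphi^u,u)$ as $\tau\to0$ and $\tilde u\to u$. Therefore
$$\limsup_{\varepsilon\searrow0}\,\limsup_{\tau\searrow0}\,m_{\tau,\varepsilon}\le m_* .$$

For the lower bound, fix $\varepsilon>0$ and let $\tau_n\searrow0$. Choose $u_n$ attaining $m_{\tau_n,\varepsilon}$ up to $1/n$. After passing to a subsequence, $u_n\to u$ weakly star. Choose $u^*\in\mathcal U_*$ with $\|u^*-u\|_{L^1(Q)}<\varepsilon$. With the convention $0/0=0$, put
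$$\theta_+:=\frac{(u^*-u)^+}{\overline u-u},\qquad\theta_-:=\frac{(u-u^*)^+}{u-\underline u},\qquad\tilde u_n:=u_n+\theta_+(\overline u-u_n)-\theta_-(u_n-\underline u).$$
We have $0\le\theta_\pm\le1$ and $\theta_+\theta_-=0$, so $\tilde u_n\in\mathcal U_{\rm ad}$. Moreover, $\tilde u_n\to u^*$ weakly star, and
$$\|\tilde u_n-u_n\|_{L^1(Q)}=\iint_Q\big(\theta_+(\overline u-u_n)+\theta_-(u_n-\underline u)\big)\to\|u^*-u\|_{L^1(Q)}<\varepsilon .$$
Theorem 2.4 and lower semicontinuity give
$$\liminf_nm_{\tau_n,\varepsilon}\ge\liminf_nj_{\tau_n}(\tilde u_n)\ge\mathcal J(\varphi^{u^*},u^*)\ge m_* .\qquad∎$$

### 6.3 Counterexamples

**Proof of Proposition 2.6.** The constant $z:=-r_s$ is a fold with constant eigenfunction and $\beta(z)<0$. The monotone iteration preserves constants. Hence $z^\sharp$ is the constant larger than $r_s$ with $f'(z^\sharp)=f'(z)$, and $\lambda(z^\sharp)>0$.

**Part 1.** For $u=0$, there is a spatially constant solution $\varphi=r(t)$ determined by
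$$\alpha f''(r)\,r'=-r,\qquad r(0)=r_0 .$$
It is strictly stable on $[0,t_s)$ and reaches $z$ at time $t_s$. By the local uniqueness argument based on (6.4), any solution with $\varphi\in C^0([0,T];\mathcal O)$ coincides with it on $[0,t_s]$.

By (4.3), the load of such a solution belongs to $C^1([0,T];H)$, and $\partial_tg(t_s)=r_s/\alpha>0$. Lemma 3.3(b) then excludes equilibria near $z$ immediately after $t_s$. This contradicts the continuity of $\varphi$.

**Part 2.** Let $r:[0,T]\to(-r_+,r_+)$ be smooth, with $r(0)=r_0$ and $r'(0)=0$. Then $\varphi=r$ solves (1.1)–(1.5) with
$$\mu=f'(r_0)-\alpha^{-1}(1*r),\qquad w=\tau r'+f'(r)-\mu,\qquad u=\gamma w'+w.\tag{6.5}$$
Take $\tau=0$, and choose $r\le-r_s$ with $r=-r_s$ on $[T/2,T]$. By the sliding principle, this solution is metastable.

For any $a\in[T/2,T)$ we can instead jump to $z^\sharp$ at time $a$. We then restart by Theorem 2.3, keeping the control and the values of $\mu$, $\alpha\partial_t\mu+\varphi$ and $w$. The barriers $z^\sharp[\pm s]$ show that the restarted solution has right limit $z^\sharp$ at $a$. By Lemma 3.3(a), the concatenation is metastable. Different values of $a$ give different solutions.

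**Part 3.** Choose $r$ in (6.5) with $r(T)=0$. The resulting controls are bounded uniformly in $\tau\in(0,1]$, and we choose $\underline u,\overline u$ so that all of them are admissible. With $b_1=\kappa=0$, $b_2=1$ and $\varphi_\Omega=0$, we obtain $m_{\tau,0}\le Cb_3$.

On the other hand, every metastable solution satisfies $\lambda(\varphi(T))\ge0$ and $|\varphi|\le r^*$. Since $f''$ is even and smooth, it follows that
$$0\le(L(\varphi(T))1,1)=\int_\Omega f''(\varphi(T))\le f''(0)|\Omega|+C\|\varphi(T)\|_H^2 .$$
Its cost is therefore bounded below by a positive constant independent of $b_3$. It remains to choose $b_3$ small. ∎

**Remark 6.2.** The gap in part 3 arises because a precisely tuned control can guide the viscous system along unstable states. For the related phenomenon of delayed loss of stability, see [14]. For $u\notin\mathcal U_*$, we do not claim that the viscous solutions with the fixed control $u$ converge, or that their limits are metastable.

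## References

[1] V. Agostiniani, R. Rossi, *Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case*, arXiv:1611.08105.

[2] V. Agostiniani, R. Rossi, G. Savaré, *Singularly perturbed gradient flows and evolution of critical points in infinite dimensions*, arXiv:2603.17458.

[3] H. Amann, *Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces*, SIAM Rev. 18 (1976), 620–709.

[4] P. Colli, E. Rocca, J. Sprekels, *On the hyperbolic relaxation of the chemical potential in a phase field tumor growth model*, arXiv:2511.21489.

[5] P. Colli, E. Rocca, J. Sprekels, *Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential*, arXiv:2603.14960.

[6] P. Colli, E. Rocca, J. Sprekels, *Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential*, arXiv:2610.04380.

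[7] P. Colli, J. Sprekels, *Hyperbolic relaxation of the chemical potential in the viscous Cahn–Hilliard equation*, arXiv:2408.16332.

[8] P. Colli, J. Sprekels, *On the optimal control of viscous Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential*, arXiv:2503.15444.

[9] M. G. Crandall, P. H. Rabinowitz, *Bifurcation, perturbation of simple eigenvalues, and linearized stability*, Arch. Rational Mech. Anal. 52 (1973), 161–180.

[10] D. Fraňková, *Regulated functions*, Math. Bohem. 116 (1991), 20–59.

[11] D. Henry, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*, London Math. Soc. Lecture Note Ser. 318, Cambridge University Press, 2005.

[12] J.-F. Jiang, S.-X. Yu, *Stable cycles for attractors of strongly monotone discrete-time dynamical systems*, J. Math. Anal. Appl. 202 (1996), 349–362.

[13] A. A. Middleton, *Asymptotic uniqueness of the sliding state for charge-density waves*, Phys. Rev. Lett. 68 (1992), 670–673.

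[14] G. Scilla, F. Solombrino, *Delayed loss of stability in singularly perturbed finite-dimensional gradient flows*, arXiv:1709.00737.

[15] C. Zanini, *Singular perturbations of finite dimensional gradient flows*, arXiv:math/0607461.
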